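# Topology of Delayed Identification: A Short Proof that Holes in a Finite Lattice Force Many Long Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hole in a finite lattice forces many long chains. Erdmann proved that if the proper part of a finite lattice has nonzero reduced homology in dimension $k\ge 0$, then it contains at least $(k+2)!$ maximal chains of length at least $k$. This theorem underlies his bounds on how long an individual can postpone identification.

We give a short proof of the full theorem. Its only topological inputs are the vanishing of reduced homology for cones and a brief computation about deleting a vertex. After one passes to a minimal subposet, each of the $k+2$ steps of a single chain selects a different maximal element, and each selected element lies above a hole of dimension $k-1$. Induction then gives the factorial.

## 1 Introduction

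Identification is the narrowing of a set of candidates as attributes become known. Erdmann's report *Topology of Privacy* [8] models this process by chains in the Galois lattice of a relation. A long chain lets an individual reveal many attributes before being identified.

The report's main theorem, *Many Maximal Chains* [8, Theorem 26], obtains such chains from topology. If the proper part of a finite lattice has nonzero reduced homology in dimension $k\ge0$, then it has at least $(k+2)!$ maximal chains of length at least $k$. The lattice need not be graded, $k$ need not be the top dimension, and the homology may be torsion.

The earlier work closest to our proof is as follows:

- **Irreducible elements.** In a finite lattice, elements $a<b$ can be separated by a meet-irreducible element. This is classical [3]. Stong [10] used the removal of elements with a unique upper or lower cover to simplify a finite poset without changing its homotopy type.

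- **Counting elements.** Meshulam [9] showed that a finite lattice whose proper part has reduced homology in dimension $k$ has at least $2^{k+2}$ elements.

- **Counting chains in graded lattices.** Athanasiadis [2] showed that the Boolean lattice minimizes every flag number among graded lattices of rank $k+2$ whose proper part has reduced homology in the top dimension $k$. This gives the bound $(k+2)!$ for those lattices. His proof deletes coatoms from a minimal counterexample.

- **Counting chains in all finite lattices.** Erdmann [8, Appendix G] proved the general bound by repeatedly modifying a cycle within the join-completion of its support and then applying a nerve theorem. We know of no other proof of the general statement.

- **Discarding elements without homology below them.** This device also appears in work on monomial resolutions [1, 5].

We keep the recursion $(k+2)\cdot(k+1)!$ and the idea of deletion from [2, 8]. In both works, the factor $k+2$ requires a topological argument of its own. Our contribution is to remove that argument. Once every meet-irreducible element is a candidate for deletion, the factor $k+2$ is just the number of steps in one chain.

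## 2 Outline

**Main Narrative:**

- **3:** The theorem, a toy example, and a comparison with earlier proofs.
- **4:** Two further theorems of [8], on strategies and on privacy-preserving relations.

**Appendices:**

- **A:** The complete proof of the main theorem.
- **B, C:** Short proofs of the theorems of Section 4. Appendix A does not depend on them.

### List of Primary Symbols

| Symbol | Meaning |
|---|---|
| $\Delta(P)$ | order complex of the poset $P$, whose simplices are the chains of $P$ |
| $\widetilde H_k(P)$ | reduced homology group $\widetilde H_k(\Delta(P);\mathbb Z)$ |
| $P_{<x}$ | subposet of elements strictly below $x$ |
| $\mathrm{dl}(\Sigma,x)$ | simplices of the complex $\Sigma$ that avoid the vertex $x$ |
| $\mathrm{Lk}(\Sigma,x)$ | simplices $\tau\in\mathrm{dl}(\Sigma,x)$ with $\tau\cup\{x\}\in\Sigma$ |
| $\mathfrak F(\Sigma)$ | poset of nonempty simplices of $\Sigma$ |
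| $\partial(V)$ | complex of all proper subsets of $V$ |

## 3 Holes are Lower Bounds for Chains

### 3.1 The Factorial Bound

**Assumptions:** All posets, complexes, and relations are finite. Subposets carry the induced order. A chain with $m$ elements has length $m-1$. Order complexes contain the empty simplex, so the empty poset has reduced homology in dimension $-1$.

**Definition 1** (Almost a Join-Based Lattice [8]). A poset $P$ is *almost a join-based lattice* if $P\cup\{\hat1\}$ is a join semi-lattice, where $\hat 1$ is a new top element.

Equivalently, $P\cup\{\hat0,\hat1\}$ is a lattice, where $\hat0$ is a new bottom element. One calls $P$ the *proper part* of that lattice.

**Theorem 2** (Many Maximal Chains [8]). *If $P$ is almost a join-based lattice and $\widetilde H_k(P)\neq0$, with $k\ge-1$, then $P$ has at least $(k+2)!$ maximal chains of length at least $k$.*

The proof is in Appendix A.

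**Comments:** (a) The statement in [8] has $k\ge0$. We add the trivial case $k=-1$ to start the induction. (b) The proper part of the Boolean lattice on $k+2$ atoms attains the bound. (c) The privacy consequences *Holes Reduce Inference* and *Holes Defer Recognition* [8, Corollaries 27 and 28] use only the statement of the theorem, so their derivations are unchanged.

### 3.2 A Toy Example: The Square

Let $P$ consist of the vertices $a,b,c,d$ and the edges $ab,bc,cd,da$ of a square, so that $k=1$. Fix the chain $\hat0<a<ab<\hat1$, and sort the elements of $P$ by the first member of this chain that they fail to contain:

| Step | Elements | A maximal one |
|---|---|---|
| $\hat0<a$ | $b,\ c,\ d,\ bc,\ cd$ | $bc$ |
| $a<ab$ | $a,\ da$ | $da$ |
| $ab<\hat1$ | $ab$ | $ab$ |

The three steps select three edges. Below each edge are two incomparable vertices, which form a hole of dimension $0$. This accounts for $3\cdot2=3!$ maximal chains.

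**Caution:** Suppose we add an element $t$ lying above only $cd$, $c$, and $d$. The first step could now select $t$, which has no homology below it. The proof avoids this by first passing to a minimal subposet. Here that removes either $t$ or $cd$.

### 3.3 Comparison with Earlier Proofs

Each proof must produce $k+2$ incomparable elements with homology below them, within a suitable subposet.

| Proof | Scope | Homology below the elements | At least $k+2$ elements |
|---|---|---|---|
| Athanasiadis [2] | graded, top dimension | deletion of coatoms, with gradedness restored each time | Crosscut Theorem, a dual deletion of atoms, and a separate induction |
| Erdmann [8] | general | join-completions, cycle tightening, and an inner loop | contractibility of semi-intervals and a nerve theorem |
| Appendix A | general | deletion in a minimal subposet | one element per step of a chain |

## 4 Strategies and Relations

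### 4.1 Obfuscating a Strategy

Erdmann's main theorem on strategies relies on details of his proof of Theorem 2. We show that those details are not needed there either.

Let $G$ be a graph with state set $V$ and with deterministic, nondeterministic, or stochastic actions. Its strategies are sets of actions, and they form a simplicial complex $\Delta_G$. Write $\mathrm{src}(\sigma)$ for the set of source states of the actions in $\sigma$. A strategy $\sigma$ *attains the singleton goal* $v$ when $\mathrm{src}(\sigma)=V\setminus\{v\}$.

The graph is *fully controllable* when each state can be attained from every other. Like [8], we take the following result from earlier work:

**Fact** ([6, 7]). *If $G$ is fully controllable, then $\mathrm{src}$ is an order-preserving homotopy equivalence $\mathfrak F(\Delta_G)\to\mathfrak F(\partial(V))$.*

**Theorem 3** (Delaying Strategy Identification [8, Theorem 32]). *Let $G$ be fully controllable, with $n=|V|>1$. Let $P$ be the poset of nonempty intersections of maximal strategies, ordered by inclusion. For every $v\in V$, some maximal strategy attaining the singleton goal $v$ is the top of at least $(n-1)!$ maximal chains of $P$, each with at least $n-1$ elements.*

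Here $P$ is the poset $P_A$ of [8] with its order reversed. The proof is in Appendix B.

### 4.2 Preserving Both Kinds of Privacy

The classification theorem of [8] is independent of Theorem 2, and it too has a short proof.

Let $R\subseteq X\times Y$ relate individuals to attributes. Write $Y_x$ for the attributes of $x$ (a row), and $X_y$ for the individuals with attribute $y$ (a column). The relation *preserves attribute privacy* if, for every subset $\gamma$ of a row, the attributes common to all individuals having $\gamma$ are exactly those in $\gamma$. *Association privacy* is the same condition with $X$ and $Y$ exchanged.

**Theorem 4** (Privacy as Sphere [8, Appendix E.3]). *Suppose $X$ and $Y$ are nonempty, the bipartite graph of $R$ is connected, and $R$ preserves both attribute and association privacy. Then $|X|=|Y|\ge3$, and the graph is either a cycle or a complete bipartite graph minus a perfect matching.*

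The proof is in Appendix C.

## A Many Chains from One Chain

Recall that a cone has zero reduced homology in every dimension. We need one other standard fact, versions of which appear in [2, 8].

**Lemma 5** (Vertex Deletion). *Let $x$ be a vertex of a simplicial complex $\Sigma$, and let $k\ge0$. If $\widetilde H_{k-1}(\mathrm{Lk}(\Sigma,x))=0$, then inclusion induces a surjection $\widetilde H_k(\mathrm{dl}(\Sigma,x))\to\widetilde H_k(\Sigma)$.*

*Proof.* For a simplicial chain $c$ in the link, form $x*c$ by prepending $x$ to each simplex, so that $\partial(x*c)=c-x*\partial c$. Write a given reduced $k$-cycle as $z=x*u+w$, with $u$ in the link and $w$ in the deletion. The terms of $\partial z=0$ that contain $x$ give $\partial u=0$. Hence $u=\partial t$ for some $t$ in the link, and $z+\partial(x*t)=w+t$ lies in the deletion. ∎

**Theorem 2** (Many Maximal Chains). *If $P$ is almost a join-based lattice and $\widetilde H_k(P)\neq0$, with $k\ge-1$, then $P$ has at least $(k+2)!$ maximal chains of length at least $k$.*

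*Proof.* We use induction on $k$. The case $k=-1$ holds because every finite poset has a maximal chain, possibly empty. Let $k\ge0$.

**I. Pass to a minimal subposet.** Distinct maximal chains of a subposet extend to distinct maximal chains of $P$, since their union is not a chain. We may therefore assume that no proper subposet of $P$ satisfies both hypotheses for this $k$. Let $L$ be the lattice $P\cup\{\hat0,\hat1\}$.

**II. Select $k+2$ elements.** Since $\Delta(P)$ has a $k$-simplex, $L$ has a chain
$$\hat0=p_0<p_1<\cdots<p_{k+1}<p_{k+2}=\hat1 .$$
The sets
$$S_i=\{\,x\in P \mid x\ge p_{i-1}\ \text{ and }\ x\not\ge p_i\,\},\qquad i=1,\dots,k+2,$$
are pairwise disjoint. None is empty: $p_{i-1}\in S_i$ for $i\ge2$, and $S_1=\emptyset$ would make $\Delta(P)$ a cone with apex $p_1$. Select a maximal element of each $S_i$.

**III. Each selected element $x$ is maximal in $P$ and has $\widetilde H_{k-1}(P_{<x})\ne0$.** Say $x\in S_i$, and let $y=x\vee p_i$ in $L$. Then $y>x$. By the choice of $x$, every $u>x$ in $L$ satisfies $u\ge p_i$, and hence $u\ge y$.

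Thus $x$ is not the meet of two other elements. So $L\setminus\{x\}$ is closed under meets and contains $\hat 0$ and $\hat1$, which makes it a lattice. Minimality gives $\widetilde H_k(P\setminus\{x\})=0$, and Lemma 5 then gives
$$\widetilde H_{k-1}(\mathrm{Lk}(\Delta(P),x))\neq0 .$$
If $y$ were in $P$, this link would be a cone with apex $y$, because $y$ is comparable to every element above or below $x$. Therefore $y=\hat1$. It follows that $x$ is maximal in $P$ and that its link is $\Delta(P_{<x})$.

**IV. Count.** For each selected $x$, the poset $P_{<x}$ is the proper part of the lattice $[\hat0,x]$. By induction it has at least $(k+1)!$ maximal chains of length at least $k-1$. Appending $x$ turns them into maximal chains of $P$ of length at least $k$. The $k+2$ selected elements are distinct, so we obtain at least $(k+2)!$ such chains. ∎

## B Chains for a Prescribed Goal

*Proof of Theorem 3.* Send each nonempty strategy to the intersection of the maximal strategies containing it. This is a closure operator on $\mathfrak F(\Delta_G)$ with image $P$, and the image of a closure operator is a deformation retract [4, Section 10]. By the Fact in Section 4.1, $\mathrm{src}$ therefore induces an isomorphism
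$$\widetilde H_{n-2}(P)\;\cong\;\widetilde H_{n-2}(\mathfrak F(\partial(V)))\;\cong\;\mathbb Z .$$

Let $U=\{p\in P\mid \mathrm{src}(p)=V\setminus\{v\}\}$. This set is closed upward, since no strategy has source set $V$. We claim that $\widetilde H_{n-3}(P_{<p})\ne0$ for some $p\in U$.

Suppose not. Delete the elements of $U$ one at a time, always taking a maximal remaining one. When $p$ is deleted, its link is $\Delta(P_{<p})$. By Lemma 5, the map $\widetilde H_{n-2}(P\setminus U)\to\widetilde H_{n-2}(P)$ is surjective. However, $\mathrm{src}$ sends $\Delta(P\setminus U)$ into a subcomplex of the $(n-2)$-sphere $\Delta(\mathfrak F(\partial(V)))$ that omits the vertex $V\setminus\{v\}$. Such a subcomplex has no reduced homology in dimension $n-2$. This contradicts the isomorphism above and proves the claim.

Fix such a $p$. The family $P_{<p}\cup\{\emptyset,p\}$ is closed under intersection and has a top element, so it is a lattice. Theorem 2, with $k=n-3$, gives at least $(n-1)!$ maximal chains in $P_{<p}$, each with at least $n-2$ elements. Append to all of them one fixed maximal chain of $\{q\in P\mid q\ge p\}$. The resulting maximal chains of $P$ have at least $n-1$ elements. Their common top is a maximal strategy in $U$, which therefore attains $v$. ∎

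## C Counting in Rows and Columns

The individuals $x^y$ below, and the plan of showing that all rows and columns have equal size, come from [8, Appendix E]. We reach that equality directly, without the report's preliminary induction on square relations.

*Proof of Theorem 4.* Fix $x\in X$. For each $y\in Y_x$, attribute privacy applied to $Y_x\setminus\{y\}$ gives an individual $x^y$ with
$$Y_{x^y}\cap Y_x=Y_x\setminus\{y\}.$$
These individuals differ from one another and from $x$. The column $X_y$ contains $x$ and every $x^{y'}$ with $y'\ne y$, so $|X_y|\ge|Y_x|$. Association privacy gives the reverse inequality.

By connectedness, all rows and columns have a common size $d\ge1$, and hence $|X|=|Y|$. Moreover, the individuals just listed fill $X_y$. Since $x$ was arbitrary, we conclude:

$(*)$ Two distinct individuals who share an attribute share exactly $d-1$ attributes.

If $d=1$, connectedness gives $X=\{x\}$, contrary to $x^y\neq x$. So $d\ge2$ and $|X|\ge d+1\ge3$. If $d=2$, the graph is a cycle.

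Let $d\ge3$. Each $x^y$ has exactly one attribute outside $Y_x$. Any two of these individuals share $d-2\ge1$ attributes inside $Y_x$, so by $(*)$ they all have the same outside attribute $y^*$. The $d+1$ individuals $x$ and $x^y$, together with the attributes $Y_x\cup\{y^*\}$, thus form a complete bipartite graph minus a perfect matching. Each of its vertices already has degree $d$, so by connectedness it is the whole graph. ∎
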